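# THE LIMIT OF THE NEWTON SYSTEMS IN REGULARIZED STATE-CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton systems of the Moreau-Yosida and the mixed control-state (Lavrentiev) regularizations of a state constraint are studied as the regularization parameter tends to zero. The setting is distributed linear-quadratic control of a Poisson-type equation in 2D and 3D, with one smooth bound that is inactive on the boundary. Under strict complementarity and a density condition, but without smoothness of the active set, both families are shown to converge to the same well posed saddle point problem. This problem contains a curvature term that is absent from the formal active set step. The Moreau-Yosida Newton steps converge in norm. With mixed constraints, the state and adjoint components converge in norm, while the control component converges weakly, with an energy defect equal to the curvature term. Consequently, a single Newton step remains superlinearly accurate in the control in the limit for Moreau-Yosida regularization, and it does so for mixed constraints if and only if the curvature term vanishes.

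**Key words.** state constraints, semismooth Newton method, saddle point problems, Moreau-Yosida regularization, Lavrentiev regularization

**AMS subject classifications.** 49K20, 49K40, 49M15, 31B15

## 1. Introduction.

In [13], Herzog and Sachs compared two ways of preparing the state-constrained problem

$$\text{Minimize}\quad \tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2\quad\text{s.t.}\quad Ly=u,\quad y\le y_b \tag{SC}$$

for a semismooth Newton method. The Moreau-Yosida approach **(MY)** of [15] drops the bound and adds $\frac1{2\varepsilon}\|(y-y_b)^+\|^2$ to the objective. The mixed constraint approach **(MC)** of [18] replaces the bound by $\varepsilon u+y\le y_b$. In both cases a Newton step with active set $\mathcal A_\varepsilon$ and residual $h$ in the adjoint equation solves

$$\begin{pmatrix} I&\cdot&L^*&\mathbf 1_{\mathcal A_\varepsilon}\\ \cdot&\nu I&-I&\beta\mathbf 1_{\mathcal A_\varepsilon}\\ L&-I&\cdot&\cdot\\ \mathbf 1_{\mathcal A_\varepsilon}&\beta\mathbf 1_{\mathcal A_\varepsilon}&\cdot&-\alpha I\end{pmatrix}\begin{pmatrix}\delta y\\ \delta u\\ \delta p\\ \delta\xi\end{pmatrix}=\begin{pmatrix}h\\0\\0\\0\end{pmatrix},\qquad \delta\xi\in L^2(\mathcal A_\varepsilon). \tag{1.1}$$

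Here $(\alpha,\beta)=(\varepsilon,0)$ for (MY) and $(\alpha,\beta)=(0,\varepsilon)$ for (MC). The authors of [13] estimated the preconditioned condition numbers by $O(\varepsilon^{-1})$ and $O(\varepsilon^{-2})$, respectively, and concluded in favor of (MY). They also pointed out that Newton's method for (SC) itself lacks a justification in function space.

These estimates leave open what happens to the Newton steps as $\varepsilon\to0$. Do they converge, and if so, which linear problem does the limit solve? We answer both questions. Let $(\bar y,\bar u)$ solve (SC) with multiplier $\mu$, and let $w=y_b-\bar y$. The limit system contains the additional form

$$Q(z,\zeta)=\int_{\{\Delta w>0\}}\frac{\nabla z\cdot\nabla\zeta}{\Delta w}\,d\mu. \tag{1.2}$$

We take for $\mathcal A_\varepsilon$ the active sets of regularized solutions whose desired states tend to $y_d$. All results use the standing assumptions below. The first three also use a condition (S), which requires that $\mu$ be supported on the whole active set and that a density condition hold.

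1. For both regularizations, $\delta y$ and $\delta p$ converge in norm to the solution $(z,\nu Lz)$ of the same limit system (Theorem 3.4).
2. For (MY), $\delta u\to Lz$ in $L^2(\Omega)$. For (MC), $\nu\|\delta u-Lz\|^2\to Q(z,z)$ (Theorem 3.4).
3. For (MY), the control error after one Newton step is of smaller order than the residual, however $\varepsilon$ and the residual tend to zero. For (MC) this holds if and only if $\int\Delta w\,d\mu=0$. The limit system gives the strict derivative of the solution map of (SC) (Theorem 3.5).
4. Even without (S), the (MY) controls converge strongly in $H^1(\Omega)$, whereas the (MC) controls satisfy $\nu\|\nabla(u_\varepsilon-\bar u)\|^2\to\int\Delta w\,d\mu$ (Theorem 3.3).

The density condition is automatic if $y_d-y_b-\nu L^2y_b$ has a positive lower bound near the active set. In that case (S) is also necessary for convergence, and it holds outside a Gaussian null set of continuous desired states (Corollary 3.6).

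We briefly relate these results to earlier work. Convergence of the regularized solutions, with controls in $L^2(\Omega)$, is well understood [14, 15, 18], as is Lipschitz stability for (SC) [12]. The mesh dependence of unregularized active set methods is examined in [20]. The closest result known to us is due to Alphonse and Wachsmuth [2]. For the second-order obstacle problem, they show that derivatives of penalized solution maps converge, along subsequences and in the weak operator topology, to some generalized derivative. Newton differentiability for that problem is proved in [8]. Both papers use its order structure. Problem (SC) is a fourth-order obstacle problem, for which this structure is unavailable.

Sensitivity analysis in $H^2$ was carried out under additional hypotheses in [22]. The form (1.2) is an instance of the envelope-like effect of infinitely many constraints [3, 16], and an abstract theory of such curvature terms is given in [7]. Our subject is the way it emerges from the systems (1.1), neither of which contains it. For (MC) this resembles the strange term of Cioranescu and Murat [9], and our proof follows Tartar's method of oscillating test functions used there.

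Section 2 constructs the limit system. Section 3 proves the convergence results. Examples are given in Section 4, and Section 5 concludes.

**Assumptions.** Throughout, $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma$, and $\nu>0$.

1. $L=-\Delta+\lambda$ is one of the two operators used in [13]. Either $\lambda=1$ with homogeneous Neumann conditions and $V=H^1(\Omega)$, or $\lambda=0$ with homogeneous Dirichlet conditions and $V=H_0^1(\Omega)$.
2. $y_d\in L^\infty(\Omega)$ and $y_b\in C(\overline\Omega)\cap C^4(\Omega)$. In the Dirichlet case, $y_b>0$ on $\Gamma$.
3. The active set $\mathcal A=\{x\in\overline\Omega:w(x)=0\}$ is nonempty and does not meet $\Gamma$. The latter is automatic in the Dirichlet case.

**Notation.** Norms and scalar products without subscript refer to $L^2(\Omega)$. We equip $Y=\{y\in V:Ly\in L^2(\Omega)\}$ with the scalar product

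$$a(y,z)=(y,z)+\nu(Ly,Lz).$$

We write $A:Y\to Y^*$ for its Riesz map, and also for the differential expression $1+\nu(\lambda-\Delta)^2$. The space $Y$ embeds into $H^2_{\rm loc}(\Omega)$, and compactly into $V$ and $C(\overline\Omega)$; see [19] for the Neumann case. The embedding $L^2(\Omega)\subset Y^*$ is dense and compact. Compactly supported elements of $H^2$ and $H^{-2}$ belong to $Y$ and $Y^*$, respectively. The multiplier $\mu=y_d-A\bar y$ is a nonnegative measure on $\mathcal A$ [5]. We fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $\mathcal A$.

The abbreviation q.e. means "outside a set of zero $H^1$-capacity". We use the following standard facts [1, 10, 17]. Functions in $H^1_{\rm loc}$ have Lebesgue points q.e., and we identify them with their precise, quasi-continuous representatives. A nonnegative measure in $H^{-1}$ does not charge sets of zero capacity, and it acts on $H^1$ by integration. Finally, every locally finite measure $\sigma\ge0$ satisfies

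$$\int_0^{r_0}\sigma(B_r(x))\,r^{1-d}\,dr<\infty,\quad\text{and hence}\quad\sigma(B_r(x))=o(r^{d-2}), \tag{1.3}$$

for q.e. $x$ and small $r_0$.

## 2. The Limit System.

### 2.1. Structure of the Solution.

Put $f=y_d-Ay_b\in L^\infty_{\rm loc}(\Omega)$. Then $Aw=\mu-f$, that is,

$$\nu\Delta^2w=\mu-F,\qquad F=f+(1+\nu\lambda^2)w-2\nu\lambda\Delta w. \tag{2.1}$$

We use the fundamental solution $\Phi$ of $\Delta^2$ given by $-|x|/(8\pi)$ for $d=3$ and by $|x|^2(\log|x|-1)/(8\pi)$ for $d=2$. Then $N=-\Delta\Phi$ is the Newton kernel, and $\Psi=-\nabla^2\Phi$ satisfies

$$\Psi=\tfrac12N\Big(I-\frac{xx^\top}{|x|^2}\Big)\quad(d=3),\qquad \Psi=\tfrac12N\,I+O(1)\quad(d=2). \tag{2.2}$$

Set $H=\nabla^2w$ and $v=\Delta w$. The first lemma is classical [4, 6, 11]. We recall the argument because we need the representation (2.3).

**LEMMA 2.1.** *We have $w\in H^3_{\rm loc}\cap W^{2,\infty}_{\rm loc}$ and $\mu\in H^{-1}$, and $N*\mu$ is locally bounded. There is $R\in H^4_{\rm loc}\subset C^2$ such that, at every point of $\Omega$,*

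$$\nu H=\nabla^2R-\Psi*\mu,\qquad \nu v=\Delta R-N*\mu. \tag{2.3}$$

*Moreover, $\nabla w=0$ and $v\ge0$ on $\mathcal A$.*

*Proof.* Since $F\in L^2_{\rm loc}$, the function $R=\nu w-\Phi*\mu$ lies in $H^4_{\rm loc}$. The second formula in (2.3) defines an upper semicontinuous representative of $\Delta w$. If it were negative at $x\in\mathcal A$, then $w$ would be strictly superharmonic near its minimum point $x$. Hence $v\ge0$ on $\mathcal A$.

It follows that $N*\mu$ is bounded above on $\operatorname{supp}\mu$, and therefore everywhere, by the maximum principle for potentials [17]. By (2.2), $H$ is locally bounded. Since $\mu$ has finite energy, $\mu\in H^{-1}$ and $w\in H^3_{\rm loc}$. Dominated convergence shows that the right hand sides in (2.3) are the limits of their ball averages. Finally, $\nabla w=0$ at minima of $w$. □

**LEMMA 2.2.** *If $z\in H^2_{\rm loc}$ vanishes on $\mathcal A$, then $H\nabla z=v\nabla z$ q.e. on $\mathcal A$. In particular, q.e. on $\mathcal A$, the matrix $H$ has rank at most one and $0\preceq H\preceq vI$.*

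*Proof.* We first show that if $z_1,z_2\in H^2_{\rm loc}$ vanish on $\mathcal A$, then their gradients are linearly dependent q.e. on $\mathcal A$. By the scaled embedding $H^2\subset C$, the function $z_i$ differs on $B_r(x)$ from an affine function, whose slope is the average of $\nabla z_i$, by at most $Cr^{2-d/2}\|\nabla^2z_i\|_{L^2(B_r(x))}$. By (1.3) this is $o(r)$ q.e. Thus $z_i$ is differentiable q.e., with derivative $\nabla z_i(x)$.

Suppose that the two gradients are independent at such a point $x\in\mathcal A$. Then there are a coordinate projection $\pi:\mathbb R^d\to\mathbb R^{d-2}$ and $k\in\mathbb N$ such that

$$|x'-x|\le k|\pi(x'-x)|\qquad\text{for all }x'\in\mathcal A\cap B_{1/k}(x).$$

The points with this property form a countable set if $d=2$, and they lie on countably many Lipschitz curves if $d=3$. Both sets have zero capacity.

Applying this to $z$ and $\partial_jw$ gives $\partial_iz\,H_{jj}=\partial_jz\,H_{ij}$. Summation over $j$ proves the first claim. The choice $z=\partial_iw$ yields $H^2=vH$, and the remaining claims follow from $\operatorname{tr}H=v\ge0$. □

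With $Q$ from (1.2), we define

$$W=\{z\in Y:\ z=0\text{ on }\mathcal A,\quad\nabla z=0\text{ q.e. on }\mathcal A\cap\{v=0\},\quad Q(z,z)<\infty\}.$$

Convergence in $Y$ implies q.e. convergence of the gradients along a subsequence. By Fatou's lemma, $W$ is therefore a Hilbert space with scalar product $a+Q$.

Given $h\in Y^*$, the *limit system* asks for $(\delta y,\delta u,\delta p)\in W\times L^2(\Omega)\times L^2(\Omega)$ such that

$$\begin{aligned}(\delta y,\zeta)+Q(\delta y,\zeta)+(\delta p,L\zeta)&=\langle h,\zeta\rangle\quad\text{for all }\zeta\in W,\\ \nu\,\delta u-\delta p&=0,\\ L\,\delta y-\delta u&=0.\end{aligned} \tag{2.4}$$

It has the unique solution $(Th,LTh,\nu LTh)$, where $Th\in W$ is determined by $(a+Q)(Th,\zeta)=\langle h,\zeta\rangle$ for all $\zeta\in W$.

For $\theta\in C_c^\infty(\Omega)^d$, put $w_\theta=\theta\cdot\nabla w$. Then $\nabla w_\theta=H\theta$ q.e. on $\mathcal A$. Lemma 2.2 shows that $w_\theta\in W$ and

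$$Q(w_\theta,z)=\int\theta\cdot\nabla z\,d\mu\quad\text{for }z\in W,\qquad Q(w_\theta,w_\theta)=\int\theta^\top H\theta\,d\mu. \tag{2.5}$$

### 2.2. A Dense Set of Test Functions.

We show that $W$ is generated by the functions $w_\theta$ together with functions that vanish near $\mathcal A$. We use Hedberg's theorem [1, Theorem 9.1.3]:

*If $z\in H^2(\mathbb R^d)$ satisfies $z=0$ on $\mathcal A$ and $\nabla z=0$ q.e. on $\mathcal A$, then $z$ is an $H^2$-limit of functions in $C_c^\infty(\mathbb R^d\setminus\mathcal A)$.*

We also need to multiply $H^2$ functions by rough factors, which we do by the familiar device of averaging over Whitney cubes. Let $\{K\}$ be a Whitney decomposition of $\mathbb R^d\setminus\mathcal A$, with the usual partition of unity $\{\varphi_K\}$. For $t\in L^\infty(\mathbb R^d)$, let $t_K$ be its mean over $K$, and put $Et=\sum_Kt_K\varphi_K$. We define $t\diamond z=(Et)z$ outside $\mathcal A$ and $t\diamond z=0$ on $\mathcal A$.

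**LEMMA 2.3.** *Let $z\in H^2$ have compact support in $\Omega$ and vanish on $\mathcal A$. Suppose that $t\in L^\infty$ and $t\nabla z\in H^1$. Then*

$$\|t\diamond z\|_{H^2}\le C\big(\|t\nabla z\|_{H^1}+\|t\|_{L^\infty}\|z\|_{H^2}\big),$$

*and the $H^1$ functions $\nabla(t\diamond z)$ and $t\nabla z$ agree q.e. on $\mathcal A$.*

*Proof.* We may assume $\|t\|_{L^\infty}=1$. Put $G=|\nabla(t\nabla z)|+|\nabla^2z|$. For a cube $K$ of side $\ell$, choose a concentric ball $K^*$ of radius $C\ell$ containing all neighbors of $K$ and a point of $\mathcal A$. Let $G_K=(\operatorname{avg}_{K^*}G^{7/4})^{4/7}$. The maximal theorem in $L^{8/7}$ gives

$$\sum_K|K|\,G_K^2\le C\|G\|^2. \tag{2.6}$$

Write $[\cdot]$ for the root mean square over $K^*$, and let $b$ and $b'$ be the means of $\nabla z$ and $t\nabla z$ over $K^*$. The Poincaré inequalities for $W^{1,7/4}\subset L^2$ and $W^{2,7/4}\subset C$ yield

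$$[\nabla z-b]+[t\nabla z-b']\le C\ell G_K,\qquad\sup_{K^*}|z|\le C(\ell|b|+\ell^2G_K).$$

The second estimate uses that $z$ has a zero in $K^*$. It follows that $[tb-b']\le C\ell G_K$. Hence $|t_{K'}b-b'|\le C\ell G_K$ for $K'=K$ and for all its neighbors.

The number $\omega=\max_{K'}|t_{K'}-t_K|$ thus satisfies $\omega\le2$ and $\omega|b|\le C\ell G_K$. Consequently,

$$\omega\Big(\sup_{K^*}|z|+\ell[\nabla z]\Big)\le C\ell^2G_K,\qquad[(t_K-t)\nabla z]\le C\ell G_K.$$

On $K$ we have $|Et-t_K|+\ell|\nabla Et|+\ell^2|\nabla^2Et|\le C\omega$. Put $e=\nabla((Et)z)-t\nabla z$. The product rule gives

$$\int_K|\nabla^2((Et)z)|^2+\ell^{-2}|e|^2\,dx\le C|K|G_K^2+C\int_KG^2\,dx.$$

Summing with (2.6), we find $e\in H^1(\mathbb R^d\setminus\mathcal A)$ and $e/\operatorname{dist}(\cdot,\mathcal A)\in L^2$. Cutting off near $\mathcal A$ shows that $e\in H_0^1(\mathbb R^d\setminus\mathcal A)$. Its zero extension is therefore in $H^1$ and vanishes q.e. on $\mathcal A$.

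The function $t\diamond z$ is continuous, vanishes on $\mathcal A$, and is of class $H^1$ outside $\mathcal A$, so it belongs to $H^1(\mathbb R^d)$. Its gradient and $\nabla z$ both vanish a.e. on $\mathcal A$. Thus $\nabla(t\diamond z)=t\nabla z+e$ a.e. in $\mathbb R^d$, which proves both claims. □

**PROPOSITION 2.4.** *The functions $w_\theta+\zeta$, with $\theta\in C_c^\infty(\Omega)^d$ and $\zeta\in Y$ vanishing near $\mathcal A$, are dense in $W$.*

*Proof.* Let $W_0$ be their closure, which is a weakly closed subspace. Let $z\in W$. Since $(1-\chi)z\in W_0$, we may assume that $z$ has compact support in $\Omega$.

*Step 1: Truncation.* Put $m=|\nabla z|\in H^1$. For fixed $k$, the capacity of

$$\mathcal E_\tau=\{x\in\mathcal A:m\ge1/k,\ v\le\tau\}$$

tends to zero with $\tau$. Indeed, after removing an open set of arbitrarily small capacity, $m$ and $v$ are continuous, and the sets $\mathcal E_\tau$ become nested compact sets with empty intersection.

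Choose $\tau_k>0$ and $e_k\ge0$ with $e_k\ge1$ q.e. on $\mathcal E_{\tau_k}$ and $\|ke_k\|_{H^1}\le2^{-k}$. Define

$$m_k=\big(\min\{m,k\}-1/k-ke_k\big)^+.$$

Then $0\le m_k\le\min\{m,k\}$. The sequence is bounded in $H^1$ and converges a.e. to $m$, and $m_k=0$ q.e. on $\mathcal A\cap\{v\le\tau_k\}$.

Let $t_k=m_k/m$ where $m>0$, and $t_k=1$ elsewhere. Approximating $t_k\nabla z$ by $m_k\nabla z/(m^2+\delta)^{1/2}$ shows that $t_k\nabla z\in H^1$ and

$$|\nabla(t_k\nabla z)|\le|\nabla m_k|+|\nabla^2z|.$$

By Lemma 2.3, the functions $z_k=t_k\diamond z$ are bounded in $H^2$, and $|\nabla z_k|=m_k\le|\nabla z|$ q.e. on $\mathcal A$. Hence they are bounded in $W$. They converge pointwise to $z$, and therefore weakly in $W$. It remains to prove $z_k\in W_0$ for fixed $k$.

*Step 2: Matching the gradient.* The field $\theta=t_k\nabla z/\max\{v,\tau_k\}$ belongs to $H^1\cap L^\infty$ and has compact support in $\Omega$. Lemma 2.2, applied to $z_k$, gives $H\theta=\nabla z_k$ q.e. on $\mathcal A$.

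For fields $\vartheta\in H^1\cap L^\infty$, put $Z(\vartheta)=\sum_j\vartheta_j\diamond(\chi\partial_jw)$. Since $\chi\partial_jw\in H^2\cap W^{1,\infty}$, Lemmas 2.2 and 2.3 give

$$\nabla Z(\vartheta)=H\vartheta\ \text{ q.e. on }\mathcal A,\qquad\|Z(\vartheta)\|_W\le C\big(\|\vartheta\|_{H^1}+\|\vartheta\|_{L^\infty}\big).$$

Let $\theta^i$ be mollifications of $\theta$. By Hedberg's theorem, $Z(\theta^i)-w_{\theta^i}$ and $z_k-Z(\theta)$ belong to $W_0$. The functions $Z(\theta^i)\in W_0$ are bounded in $W$ and converge pointwise to $Z(\theta)$. Thus $Z(\theta)\in W_0$, and so $z_k\in W_0$. □

### 2.3. Strict Complementarity.

We say that **(S)** holds if the following two conditions are satisfied.

**(S1)** $\operatorname{supp}\mu=\mathcal A$.

**(S2)** For q.e. $x\in\mathcal A$ with $v(x)=0$,

$$\limsup_{r\to0}\ r^{-d}\big(\mu(B_r(x))+|\mathcal A\cap B_r(x)|\big)>0.$$

The next lemma upgrades information that holds $\mu$-a.e. to information that holds q.e. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

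**LEMMA 2.5.**

*(a) Assume (S2). If $z\in Y$ vanishes on $\mathcal A$ and $\int|\nabla z|^2/v\,d\mu<\infty$, then $z\in W$.*

*(b) If $f\ge c_0>0$ a.e. near $\mathcal A$, then (S2) holds.*

*Proof.* Let $x\in\mathcal A$ with $v(x)=0$, and center all balls at $x$. By (2.1) and the formula for spherical means,

$$\nu\operatorname*{avg}_{\partial B_r}v=\int_0^r\frac{\mu(B_t)-\int_{B_t}F}{|\partial B_t|}\,dt,\qquad\operatorname*{avg}_{\partial B_r}w=\int_0^r\frac{\int_{B_t}v}{|\partial B_t|}\,dt. \tag{2.7}$$

We begin with (b). The averages of $v$ and $w$ tend to zero, so $\operatorname{avg}_{B_t}F\ge c_0/2$ for small $t$. If $\mu(B_t)=o(t^d)$, then (2.7) makes the small spherical means of $v$ negative, and then also those of $w$. This contradicts $w\ge0$.

For (a), define the finite increasing function

$$j(r)=r^2+\int_0^r\mu(B_t)\,t^{1-d}\,dt.$$

Since $F$ is locally bounded, (2.7) gives $\operatorname{avg}_{B_r}w\le Cr^2j(r)$. Let $\rho_r$ be a radial mollifier of radius $r$. Using $\Delta v\ge-C$ and $w\ge0$, we obtain

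$$v\le v*\rho_r+Cr^2=w*\Delta\rho_r+Cr^2\le C_1j(3r)\quad\text{in }B_{2r}. \tag{2.8}$$

For sufficiently large $C_2$, the function

$$U=\nu\big(C_1j(3r)-v\big)+C_2\big(5r^2-|\cdot-x|^2\big)$$

has a positive lower bound on $B_{2r}$ and satisfies $-\Delta U\ge\mu$ there. Testing with $\psi^2/U$ gives Picone's inequality $\int\psi^2/U\,d\mu\le\|\nabla\psi\|^2$. Since $v\ge0$ on $\mathcal A$, we have $U\le Cj(3r)$ on $\mathcal A\cap B_{2r}$. Therefore

$$\int\psi^2\,d\mu\le Cj(3r)\|\nabla\psi\|^2\quad\text{for all }\psi\in H_0^1(B_{2r}). \tag{2.9}$$

Now put $m=|\nabla z|$ and $\sigma=(m^2/v)\mu+|\nabla m|^2dx$. Suppose that $x$ is a Lebesgue point of $m$, that $m(x)>0$, and that (1.3) holds at $x$. We show that the upper limit in (S2) is zero at $x$. Such points then have zero capacity, which proves (a).

Since $m=0$ a.e. on $\mathcal A$, we have $|\mathcal A\cap B_r|=o(r^d)$. Scale $z$ so that $m(x)=2$. For small $r$, the function $(1-m)^+$ vanishes on at least half of $B_{2r}$. Let $\psi$ be its product with a standard cutoff between $B_r$ and $B_{2r}$. Poincaré's inequality gives $\|\nabla\psi\|^2\le C\int_{B_{2r}}|\nabla m|^2$. As $1\le2m^2+2\psi^2$ q.e. in $B_r$, (2.8) and (2.9) imply

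$$\mu(B_r)\le Cj(3r)\,\sigma(B_{2r}). \tag{2.10}$$

Integrating (2.10) and using (1.3), we get $j(r)\le r^2+j(3r)/18$ for all small $r$. Equivalently,

$$\frac{j(r)}{r^2}\le1+\frac12\,\frac{j(3r)}{(3r)^2}.$$

Hence $j(r)=O(r^2)$. Now (2.10) and (1.3) give $\mu(B_r)=o(r^d)$. □

## 3. Application to Regularized Optimal Control Problems.

We treat (MY) and (MC) together, with a desired state $g\in L^2(\Omega)$ in place of $y_d$. Their optimality systems (compare [13, Sections 3.2 and 3.3]) read

$$\begin{gathered}Lp=g-y-\xi,\qquad\nu u-p+\beta\xi=0,\qquad Ly=u,\\ \xi\ge0,\qquad s:=y_b-y-\beta u+\alpha\xi\ge0,\qquad\xi s=0,\end{gathered} \tag{3.1}$$

with $y,p\in Y$ and $\xi\in L^2(\Omega)$. We denote the solution by $y_\varepsilon(g)$, $u_\varepsilon(g)$, and so on, and the optimal state of (SC) by $y_0(g)$. Eliminating $u$ from $s$ gives

$$s=q^+,\quad\gamma\xi=q^-,\qquad\text{where}\quad q=y_b-y-\beta p/\nu,\quad\gamma=\alpha+\beta^2/\nu. \tag{3.2}$$

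In particular $s,\xi,u\in H^1_{\rm loc}$ and $y\in H^3_{\rm loc}$. The active set is $\mathcal A_\varepsilon=\{\xi>0\}=\{q<0\}$.

Put $M=I+\beta L$. For $h\in Y^*$, system (1.1) means that $\delta y\in Y$ and $\delta\xi\in L^2(\mathcal A_\varepsilon)$ satisfy

$$a(\delta y,\zeta)+(\delta\xi,M\zeta)=\langle h,\zeta\rangle\ \text{ for all }\zeta\in Y,\qquad M\delta y=\alpha\,\delta\xi\ \text{ on }\mathcal A_\varepsilon, \tag{3.3}$$

and that $\delta u=L\delta y$ and $\delta p=\nu\delta u+\beta\delta\xi$. It is uniquely solvable, by the Lax-Milgram lemma for (MY), and because $M:Y\to L^2(\Omega)$ is an isomorphism for (MC). We write $\delta y=T_\varepsilon(g)h$ and $\delta p=P_\varepsilon(g)h$. The operator $T_\varepsilon(g)$ is symmetric, and

$$\langle h,\delta y\rangle=\|\delta y\|_Y^2+\alpha\|\delta\xi\|^2,\qquad\text{hence}\quad\|\delta y\|_Y\le\|h\|_{Y^*}. \tag{3.4}$$

Let $J=\beta M^{-1}:L^2(\Omega)\to Y$, with $J=0$ for (MY). By the spectral theorem, these operators are uniformly bounded for $\varepsilon\le1$. Both $J$ and $J^*$ converge strongly to zero as $\varepsilon\to0$, since they do so on the dense subspaces $Y$ and $L^2(\Omega)$, respectively. From (3.1) and (3.3),

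$$\beta\xi=J^*(g-Ay),\qquad\delta p=\nu L\delta y+J^*(h-A\delta y). \tag{3.5}$$

In particular, $P_\varepsilon(g):Y^*\to L^2(\Omega)$ is uniformly bounded.

### 3.1. Convergence of the Solutions.

In this subsection and the next, $\varepsilon_n\to0$ and $g_n\to y_d$ in $L^2(\Omega)$ are arbitrary sequences. The corresponding solutions and operators carry the index $n$, which we omit from $\alpha,\beta,\gamma,M,J$. Condition (S) is not used in this subsection.

**LEMMA 3.1.** *We have $y_n\to\bar y$, $\beta p_n\to0$ and $q_n-w\to0$ in $Y$. Moreover, $\beta\xi_n\to0$ and $p_n\to\nu\bar u$ in $L^2(\Omega)$, $\xi_n\to\mu$ weakly as measures, and $\gamma\|\xi_n\|^2\to0$. Every neighborhood of $\mathcal A$ contains $\mathcal A_n$ for large $n$.*

*Proof.* The states $M^{-1}\bar y$ converge to $\bar y$ in $Y$. They are feasible for (MC), and they incur no penalty in (MY). Comparison of objective values shows that $y_n$ is bounded in $Y$, that $(y_n-y_b)^+\to0$ in $L^2(\Omega)$, and that

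$$\limsup_n\big(\tfrac12\|y_n\|_Y^2-(g_n,y_n)\big)\le\tfrac12\|\bar y\|_Y^2-(y_d,\bar y).$$

Every weak limit point therefore equals $\bar y$, and the norms converge. The same argument shows $y_\varepsilon(g)\to y_0(g)$ for every $g\in L^2(\Omega)$.

By (3.5), $\beta\xi_n\to0$. The claims on $p_n$ and $q_n$ now follow from (3.1) and (3.2). Since $q_n\to w$ uniformly, the sets $\mathcal A_n$ approach $\mathcal A$ as asserted. Next,

$$(\xi_n,\zeta)=\langle g_n-Ay_n,\zeta\rangle-(\beta\xi_n,L\zeta)\to\langle\mu,\zeta\rangle\quad\text{for }\zeta\in Y.$$

The choice $\zeta=\chi$ bounds the masses, so $\xi_n\to\mu$ weakly as measures. Finally, $\gamma\|\xi_n\|^2=-(q_n,\xi_n)\to-\int w\,d\mu=0$. □

The test functions come from differentiating (3.1) along a vector field. For $\theta\in C_c^\infty(\Omega)^d$, put $D=\theta\cdot\nabla$ and $h_\theta=Aw_\theta-D\mu\in Y^*$. Then

$$\langle h_\theta,z\rangle=a(w_\theta,z)+\int\theta\cdot\nabla z\,d\mu\quad\text{for all }z\in Y\text{ vanishing on }\operatorname{supp}\mu. \tag{3.6}$$

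**LEMMA 3.2.** *With $[\cdot,\cdot]$ denoting the commutator,*

$$\begin{aligned}T_nh_\theta&=D(y_b-y_n)+o(1)&&\text{in }Y,\\ P_nh_\theta&=\nu LDy_b-Dp_n-\nu[L,D]y_n+o(1)&&\text{in }L^2(\Omega).\end{aligned} \tag{3.7}$$

*Consequently $T_nh_\theta\rightharpoonup w_\theta$ in $Y$, the multipliers $\xi_n$ are bounded in $V^*$, and the adjoint states $p_n$ are bounded in $V$.*

*Proof.* The commutators $[L,D]$ and $[A,D]$ are differential operators of orders two and four with smooth, compactly supported coefficients. Define

$$z_n=M^{-1}Dy_b-Dy_n+J[L,D]y_n,\qquad\eta_n=-D\xi_n.$$

Since $[L,D]y_n$ converges in $L^2(\Omega)$, we have $z_n=D(y_b-y_n)+o(1)$ in $Y$. Moreover, $\eta_n=0$ a.e. outside $\mathcal A_n$, and $Mz_n-\alpha\eta_n=Ds_n=0$ a.e. on $\mathcal A_n$. Hence $(z_n,\eta_n)$ solves (3.3) exactly, with right hand side

$$h_n=Az_n+M^*\eta_n=ADy_b-(ADy_n+MD\xi_n)+o(1)\quad\text{in }Y^*.$$

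Applying $D$ to the distributional equation $Ay_n+M\xi_n=g_n$ gives

$$ADy_n+MD\xi_n=Dg_n+[A,D]y_n+[L,D](\beta\xi_n).$$

All terms are supported in $\operatorname{supp}\theta$. By Lemma 3.1, the right hand side converges in $H^{-2}$ to $Dy_d+[A,D]\bar y=AD\bar y+D\mu$. Thus $h_n\to h_\theta$ in $Y^*$. Since $T_nh_n=z_n$ and $P_nh_n=\nu Lz_n-\beta D\xi_n$, the uniform bounds on $T_n$ and $P_n$ give (3.7).

It follows that $D(y_b-y_n)$ is bounded in $Y$, so it converges weakly to $w_\theta$. As $\theta$ is arbitrary, $y_n$ is bounded in $H^3_{\rm loc}$. For large $n$, the distributions $M\xi_n=g_n-Ay_n$ are supported in a fixed compact subset of $\Omega$, and hence they are bounded in $V^*$. The operators $M^{-1}$ are uniformly bounded on $V^*$. This bounds $\xi_n$ in $V^*$, and then $p_n$ in $V$ by (3.1). □

**THEOREM 3.3.** *For both regularizations, $\xi_n\to\mu$ strongly in $V^*$ and $p_n\to\nu\bar u$ strongly in $H^1(\Omega)$. Moreover,*

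$$\lim_{n\to\infty}\nu\|\nabla(u_n-\bar u)\|^2=\begin{cases}0&\text{for (MY)},\\ \int v\,d\mu&\text{for (MC)}.\end{cases}$$

*Proof.* We have to exclude concentration of the potential energy of $\xi_n$. Such concentration would produce negative second derivatives of the gap in the $d-1$ directions where $H$ vanishes, and we show that complementarity forbids this.

*Step 1: A sign condition.* Let $\Pi$ be a smooth symmetric matrix field, compactly supported in $\Omega$, with $0\preceq\Pi\preceq I$ everywhere and $\operatorname{tr}\Pi=d-1$ near $\mathcal A$. Put $\tilde w_n=y_b-L^{-1}p_n/\nu$. We claim that

$$\liminf_n\int(\Pi:\nabla^2\tilde w_n)\,\xi_n\,dx\ge0. \tag{3.8}$$

By (3.1) and (3.2),

$$\nu\tilde w_n=\nu q_n+2\beta p_n-\beta L^{-1}(g_n-y_n).$$

The last term contributes $o(1)$, because $\beta\xi_n\to0$ in $L^2(\Omega)$. For the first term, (3.2) gives

$$\int(\Pi:\nabla^2q_n)\,\xi_n=\gamma\int\nabla\xi_n^\top\Pi\nabla\xi_n-\int\xi_n\operatorname{div}\Pi\cdot\nabla q_n.$$

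The last integral tends to zero, since $\xi_n\rightharpoonup\mu$ in $V^*$, $\nabla q_n\to\nabla w$ in $H^1_{\rm loc}$, and $\nabla w=0$ on $\mathcal A$.

For the second term, note that $\xi_n-\Delta p_n$ is bounded in $L^2(\Omega)$. Two integrations by parts give

$$\beta\int(\Pi:\nabla^2p_n)\,\xi_n\ge\beta\sum_k\int(\nabla\partial_kp_n)^\top\Pi\,\nabla\partial_kp_n-C\big(1+\|\nabla p_n\|\big)\|\beta p_n\|_Y.$$

The sum is nonnegative, and the last term tends to zero by Lemmas 3.1 and 3.2. This proves (3.8).

*Step 2: No concentration.* The adjoint equation and Lemma 3.1 give $\tilde w_n-w\to0$ in $Y$ and $\nu\Delta^2\tilde w_n=\xi_n-F_n$, with $F_n\to F$ in $L^2_{\rm loc}$. By interior regularity, $R_n=\nu\tilde w_n-\Phi*\xi_n$ converges to $R$ in $C^2_{\rm loc}$.

Let $\kappa_r$ be a continuous function with $\mathbf 1_{B_r(0)}\le\kappa_r\le\mathbf 1_{B_{2r}(0)}$. By (2.2),

$$\Pi(x):\Psi(x-x')\ge\tfrac14N(x-x')>0$$

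whenever $x$ is near $\mathcal A$ and $|x-x'|$ is small. We insert $\nu\nabla^2\tilde w_n=\nabla^2R_n-\Psi*\xi_n$ into (3.8). The kernel $(1-\kappa_r)\Psi$ is continuous, so we obtain

$$e(r):=\limsup_n\iint_{|x-x'|<r}N(x-x')\,\xi_n(x)\,\xi_n(x')\le4\int\Pi:\big(\nabla^2R-((1-\kappa_r)\Psi)*\mu\big)\,d\mu.$$

As $r\to0$, the right hand side tends to $4\nu\int\Pi:H\,d\mu$, by (2.3) and dominated convergence.

By Lemma 2.2 there is a Borel field $\Pi_0$ of orthogonal projections of rank $d-1$ such that $\Pi_0:H=0$ holds $\mu$-a.e. The set of matrices with $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi=d-1$ is compact and convex. Hence $\Pi_0$ is an $L^1(\mu)$-limit of fields admissible in Step 1. We conclude that $e(r)\to0$.

The squared $H^{-1}(\mathbb R^d)$ norm is the energy associated with the Bessel kernel. This kernel is positive, continuous away from zero, and bounded by $CN$ near zero. Splitting it with $\kappa_r$ gives

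$$\limsup_n\|\xi_n\|_{H^{-1}}^2\le\|\mu\|_{H^{-1}}^2+Ce(2r).$$

Thus $\xi_n\to\mu$ strongly, and $p_n\to\nu\bar u$ in $V$ by (3.1).

*Step 3: The controls.* For (MY) we have $u_n=p_n/\nu$, and the claim follows. For (MC), (3.4) and (3.6) give

$$\|T_nh_\theta\|_Y^2=\langle h_\theta,T_nh_\theta\rangle\to\|w_\theta\|_Y^2+\int\theta^\top H\theta\,d\mu.$$

Together with Lemma 3.2, this yields $\nu\|\theta\cdot\nabla(u_n-\bar u)\|^2\to\int\theta^\top H\theta\,d\mu$. We take for $\theta$ the coordinate directions multiplied by $\chi$, and sum. On the set $\{\chi<1\}$ we have $u_n=p_n/\nu$ for large $n$, so this set contributes nothing to the limit. □

### 3.2. Convergence of the Newton Steps.

We can now prove the main result.

**THEOREM 3.4.** *Assume (S). Let $h\in Y^*$ and $z=Th$. Let $(\delta y,\delta u,\delta p,\delta\xi)$ solve (1.1) with the active set of the regularized solution for the data $(\varepsilon,g)$. As $\varepsilon\to0$ and $g\to y_d$ in $L^2(\Omega)$, the following hold.*

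*(a) For both regularizations, $\delta y\rightharpoonup z$ in $Y$, $\delta y\to z$ in $H^1(\Omega)\cap C(\overline\Omega)$, and $\delta p\to\nu Lz$ in $L^2(\Omega)$.*

*(b) For (MY), $\delta u\to Lz$ in $L^2(\Omega)$.*

*(c) For (MC), $\nu\|\delta u-Lz\|^2\to Q(z,z)$.*

*The strong limits and the limit in (c) are uniform for $h$ in bounded subsets of $L^2(\Omega)$.*

*Proof.* Let $(z_n,\eta_n)$ solve (3.3) along sequences as in Section 3.1. By (3.4), a subsequence of $z_n$ converges weakly in $Y$, and uniformly, to some $\hat z$. We first show that $\hat z=z$.

*Step 1: $\hat z$ vanishes on $\mathcal A$.* On $\mathcal A_n$ we have $z_n=\alpha\eta_n-\beta Lz_n$. By (3.4) and Lemma 3.1,

$$\int|z_n|\,\xi_n\le\big(\alpha\|\xi_n\|^2\big)^{1/2}\big(\alpha\|\eta_n\|^2\big)^{1/2}+\|\beta\xi_n\|\,\|Lz_n\|\to0.$$

Hence $\int|\hat z|\,d\mu=0$, and (S1) gives $\hat z=0$ on $\mathcal A$.

*Step 2: The equation.* If $\zeta\in Y$ vanishes near $\mathcal A$, then $(\eta_n,M\zeta)=0$ for large $n$. Thus $a(\hat z,\zeta)=\langle h,\zeta\rangle$. By symmetry, $\langle h_\theta,z_n\rangle=\langle h,T_nh_\theta\rangle$, and Lemma 3.2 gives $\langle h_\theta,\hat z\rangle=\langle h,w_\theta\rangle$. With (3.6), we obtain

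$$a(\hat z,w_\theta+\zeta)+\int\theta\cdot\nabla\hat z\,d\mu=\langle h,w_\theta+\zeta\rangle. \tag{3.9}$$

*Step 3: $\hat z$ belongs to $W$.* We apply (3.4) to $h-h_\theta$ and pass to the limit, which gives

$$\langle h-h_\theta,\hat z-w_\theta\rangle\ge\|\hat z-w_\theta\|_Y^2.$$

Expanding both sides, and using Step 2, (3.6) and $H\preceq vI$, we find

$$\langle h,\hat z\rangle-\|\hat z\|_Y^2\ge\int\big(2\theta\cdot\nabla\hat z-\theta^\top H\theta\big)\,d\mu\ge\int\big(2\theta\cdot\nabla\hat z-v|\theta|^2\big)\,d\mu.$$

Since $\nabla\hat z\in L^1(\mu)$, this extends to all bounded Borel fields $\theta$. Choose $\theta=\nabla\hat z/\max\{v,1/k\}$ where $|\nabla\hat z|\le k$, and $\theta=0$ elsewhere. Letting $k\to\infty$ shows that $\int|\nabla\hat z|^2/v\,d\mu<\infty$. By Lemma 2.5(a), $\hat z\in W$.

In view of (2.5), equation (3.9) now says that $(a+Q)(\hat z,\cdot)=h$ on the dense subspace of Proposition 2.4. Hence $\hat z=z$, and the whole sequence converges weakly. The compact embeddings of $Y$ give the strong convergence of $\delta y$ stated in (a).

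*Step 4: The adjoint state.* Let $z'=w_\theta+\zeta$ be as in Proposition 2.4, and put $h'=h_\theta+A\zeta$. Then $Th'=z'$ by (2.5) and (3.6). For large $n$ we have $P_nA\zeta=\nu L\zeta$. By (3.7) and Theorem 3.3, $P_nh_\theta\to\nu Lw_\theta$. Thus $P_nh'\to\nu Lz'$ in $L^2(\Omega)$.

On the other hand, (3.5), (3.4) and the weak convergence already proved give

$$\limsup_n\|P_n(h-h')\|^2\le C\limsup_n\|T_n(h-h')\|_Y^2\le C\langle h-h',T(h-h')\rangle=C\|z-z'\|_W^2.$$

The right hand side can be made arbitrarily small. This completes (a). It also proves (b), because $\delta u=\delta p/\nu$ for (MY).

*Step 5: The defect.* For (MC) we have $\alpha=0$, so (3.4) gives

$$\|z_n-z\|_Y^2=\langle h,z_n\rangle-2a(z_n,z)+\|z\|_Y^2\to\langle h,z\rangle-\|z\|_Y^2=Q(z,z).$$

Since $\|z_n-z\|\to0$, this is (c).

Finally, all norms in question are uniformly Lipschitz functions of $h\in Y^*$. Their convergence is therefore uniform on relatively compact subsets of $Y^*$, and in particular on bounded subsets of $L^2(\Omega)$. □

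### 3.3. Consequences for State-Constrained Problems.

Suppose that Newton's method for the desired state $g_1$ is started at the regularized solution for $g_0$. The residual is $h=g_1-g_0$. We denote the result of one step by $(y^+,u^+,p^+)$ and define

$$e_u=\limsup\frac{\|u^+-u_\varepsilon(g_1)\|}{\|g_1-g_0\|},\qquad e_p=\limsup\frac{\|p^+-p_\varepsilon(g_1)\|}{\|g_1-g_0\|}.$$

The upper limits are taken as $\varepsilon\to0$ and $g_0,g_1\to y_d$ in $L^2(\Omega)$, with $g_0\ne g_1$. No relation between $\varepsilon$ and the size of the residual is imposed. We also put

$$\varrho=\sup_{\|h\|=1}\big(Q(Th,Th)/\nu\big)^{1/2}.$$

**THEOREM 3.5.** *Assume (S).*

*(a) The solution map of (SC) is strictly differentiable at $y_d$:*

$$\|y_0(g_1)-y_0(g_0)-T(g_1-g_0)\|_Y=o(\|g_1-g_0\|)\quad\text{as }g_0,g_1\to y_d\text{ in }L^2(\Omega).$$

*(b) For (MY), $e_u=e_p=0$.*

*(c) For (MC), $e_p=0$ and $\varrho\le e_u\le2\varrho$. Moreover, $\varrho=0$ if and only if $\int v\,d\mu=0$.*

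*Proof.* Fix $\varepsilon>0$ and put $g_t=g_0+th$. The corresponding solutions $(y,\xi,s)$ of (3.1) are Lipschitz in $t$ with values in $Y\times L^2(\Omega)\times L^2(\Omega)$. They are therefore differentiable for a.e. $t$. At such $t$, the derivatives of the nonnegative functions $\xi$ and $s$ vanish a.e. on their respective zero sets. Hence $(\dot y,\dot\xi)$ solves (3.3), and

$$y_\varepsilon(g_1)-y_\varepsilon(g_0)=\int_0^1T_\varepsilon(g_t)h\,dt,\qquad p_\varepsilon(g_1)-p_\varepsilon(g_0)=\int_0^1P_\varepsilon(g_t)h\,dt. \tag{3.10}$$

By Theorem 3.4, $P_\varepsilon(g)\to\nu LT$ in the operator norm on $L^2(\Omega)$. Likewise, the operator norm of $L(T_\varepsilon(g)-T)$ tends to zero for (MY) and to $\varrho$ for (MC). Together with (3.10), this gives all upper bounds in (b) and (c).

For (MY) and any $\tau>0$, it also gives

$$\|y_\varepsilon(g_1)-y_\varepsilon(g_0)-Th\|_Y\le\tau\|h\|$$

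whenever $\varepsilon$, $\|g_0-y_d\|$ and $\|g_1-y_d\|$ are small enough. Letting $\varepsilon\to0$ proves (a).

For the lower bound in (c), take $g_0=y_d$ and $g_1=y_d+th$ with $\|h\|=1$. As $\varepsilon\to0$, the quotient $(u_\varepsilon(g_1)-u_\varepsilon(g_0))/t$ converges strongly to the corresponding quotient for (SC). By (a), the latter tends to $LTh$ as $t\to0$. Meanwhile, the distance of $(u^+-u_\varepsilon(g_0))/t$ from $LTh$ tends to $(Q(Th,Th)/\nu)^{1/2}$. Thus $e_u\ge\varrho$.

Finally, $T(L^2(\Omega))$ is dense in $W$, because an element orthogonal to it in $W$ is orthogonal in $L^2(\Omega)$ to every $h$. So $\varrho=0$ if and only if $Q$ vanishes on $W$. By (1.2) and (2.5), this is equivalent to $\int v\,d\mu=0$. □

A Borel subset of $C(\overline\Omega)$ is called *Gaussian null* if it has measure zero for every nondegenerate Gaussian measure.

**COROLLARY 3.6.** *Suppose that $y_d-y_b-\nu L^2y_b\ge c_0>0$ a.e. near $\mathcal A$. For either regularization, the following are equivalent.*

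*(i) $\operatorname{supp}\mu=\mathcal A$.*

*(ii) For every $h\in L^2(\Omega)$, $T_\varepsilon(g)h$ has a weak limit in $Y$ as $(\varepsilon,g)\to(0,y_d)$.*

*(iii) For all $h\in C_c^\infty(\Omega)$ and $x\in\Omega$, the function $t\mapsto y_0(y_d+th)(x)$ is differentiable at zero.*

*If they hold, Theorems 3.4 and 3.5 apply. They do hold for all such $y_d\in C(\overline\Omega)$ outside a Gaussian null set.*

*Proof.* By Lemma 2.5(b), (i) implies (S), and hence (ii). Formula (3.10) does not require (S). Evaluating it at $x$ and letting $\varepsilon\to0$ shows that (ii) implies (iii).

Suppose that $x\in\mathcal A\setminus\operatorname{supp}\mu$. Choose $0\le\zeta\in C_c^\infty(\Omega\setminus\operatorname{supp}\mu)$ with $\zeta(x)=1$. For $t\le0$, the optimality conditions give $y_0(y_d+tA\zeta)=\bar y+t\zeta$. The value at $x$ thus has left derivative one at $t=0$. By feasibility it also has a maximum there, so (iii) fails.

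A Lipschitz map from a separable Banach space to a Hilbert space is Gâteaux differentiable outside a Gaussian null set [21]. Applying this to $y_0:C(\overline\Omega)\to Y$ proves the last claim. □

**REMARK 3.7.** The formal Newton step for (SC) sets $\alpha=\beta=0$ in (1.1) and thus imposes $\delta y=0$ on an active set. Every such step satisfies

$$(h,\delta y)=\|\delta y\|^2+\nu\|\delta u\|^2.$$

This includes the finite element step of [13, Section 3.4], on any mesh and with any active set. For the solution of (2.4), the right hand side contains the additional term $Q(Th,Th)$. When this term is positive, no sequence of formal steps $(\delta y,\delta u)$ converges strongly in $L^2(\Omega)\times L^2(\Omega)$ to $(Th,LTh)$.

## 4. Examples.

Both alternatives in Theorem 3.5(c) occur.

**EXAMPLE 4.1** (Contact on a subdomain). Let $\mathcal A=\operatorname{supp}\mu$ be the closure of a Lipschitz subdomain. Then $\mathcal A$ has positive Lebesgue density at each of its points, so (S) holds. For the same reason, an $H^1$ function that vanishes a.e. on $\mathcal A$ vanishes q.e. there. Hence $v=0$ q.e. on $\mathcal A$, $Q=0$, and $W=\{z\in Y:z=0\text{ on }\mathcal A\}$. The Newton steps of both regularizations converge in norm.

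**EXAMPLE 4.2** (Contact on a surface). Let $\Sigma\subset\Omega$ be a sphere with signed distance function $r$, and let $y_b=1$. Choose $w=r^2+|r|^3$ near $\Sigma$, smooth and positive elsewhere, with $w=1$ near $\Gamma$. Put

$$\bar y=1-w,\qquad\mu=12\nu\,\mathcal H^{d-1}|_\Sigma,\qquad y_d=A\bar y+\mu.$$

The third normal derivative of $w$ jumps by 12 across $\Sigma$, so the singular parts cancel and $y_d\in L^\infty(\Omega)$. Thus $\bar y$ solves (SC) with multiplier $\mu$. We have $v=2$ on $\mathcal A=\Sigma$, condition (S) holds, and

$$W=\{z\in Y:z=0\text{ on }\Sigma\},\qquad Q(z,z)=6\nu\int_\Sigma|\partial_nz|^2\,dS.$$

In particular $\varrho>0$, and the (MC) controls satisfy $\|\nabla(u_\varepsilon-\bar u)\|^2\to24\,\mathcal H^{d-1}(\Sigma)$.

**EXAMPLE 4.3** (Onset of contact in 2D). Let $d=2$. Suppose that for some $y_d^0\in L^\infty(\Omega)$ the unconstrained optimal state is feasible and touches the bound at exactly one point $x_0$, which lies in $\Omega$. Suppose also that the Hessian of its gap $w^0$ at $x_0$ is not a multiple of the identity.

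Consider any bounded $y_d$ sufficiently close to $y_d^0$ in $L^2(\Omega)$ whose unconstrained optimal state is infeasible. Then $\mathcal A$ lies near $x_0$, and $\mu\ne0$ has small mass. The function $R$ in (2.3) is locally $C^2$-close to $\nu w^0$. Since the trace-free part of $\Psi$ is bounded, (2.3) shows that $H\ne0$ on $\mathcal A$. By Lemma 2.2, $v>0$ q.e. on $\mathcal A$. Hence (S2) holds and $\int v\,d\mu>0$. The curvature term is therefore present for an open set of desired states.

## 5. Concluding Remarks.

**Summary and Conclusions.** Under the standing assumptions and (S), the Newton systems of both regularizations have the common limit (2.4), which is the linearization of (SC). Its adjoint variable lies in $L^2(\Omega)$, in agreement with the stability result of [12].

When $\int\Delta w\,d\mu>0$, our results support the preference of [13] for the Moreau-Yosida approach. The comparison does not depend on a preconditioner, or on how the two regularization parameters are matched. The results also locate the defect of mixed constraints in the term $\varepsilon\xi/\nu$ of $u=(p-\varepsilon\xi)/\nu$. By Theorems 3.3–3.5, the defect disappears if $p/\nu$ is used as the approximation of the control.

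**Outlook.** Theorem 3.5 bounds the error after one step in terms of the residual before it. It does not bound the next residual, so it gives no $\varepsilon$-independent iteration count. Our arguments also give no convergence rates. Two-sided bounds, contact with $\Gamma$, and the joint limit of regularization parameter and mesh size remain to be investigated.
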